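# An Infinite-Order Glass Transition in Tapered Deep Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bipartite Sherrington-Kirkpatrick (SK) model shares its critical behavior with the original SK model. This work determines how far that similarity extends to deep networks. We consider Ising Deep Boltzmann Machines with zero biases and centered Gaussian weights, scaled as in the bipartite model, and send the widths to infinity before the depth. Let $\tau=(T_c/T)^2-1$ be small and positive. If adjacent widths differ by a factor of at most $r>1$, the singular part of the free energy lies between $c\,e^{-\pi\ln r/\sqrt{2\tau}}$ and $\tau^3/3$. Both bounds are attained up to constants, and so is every power of $\tau$ above the third. The lower bound is attained by widths that shrink geometrically. For these networks the essential singularity has a periodic amplitude, the overlap of the deep layers jumps at $T_c$, and the replica symmetric approximation misses a fixed fraction of the singular part arbitrarily close to $T_c$. The main tool is a two-sided Landau estimate, with absolute constants, for every zero-bias multi-species SK model.

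## 1 Introduction

Spin glass models with the architecture of a neural network allow questions about width and depth to be answered exactly. Hartnett, Parker and Geist [1] analyzed the bipartite SK model, which is a Restricted Boltzmann Machine with random weights. They found the familiar SK picture, with overlaps that grow continuously from zero below the critical temperature. They closed by proposing an extension to Deep Boltzmann Machines (DBMs) [2], and asked about the limit of infinitely many layers.

A good deal is now known at fixed depth. Alberici, Barra, Contucci and Mingione [3], and Alberici, Contucci and Mingione [4], compared a DBM with a collection of SK models, one per layer, and obtained a region in which the annealed free energy is exact. Building on the program of Mourrat [5], Chen, Issa and Mourrat [6] recently proved a variational formula for the free energy of all multi-species models with centered Ising spins.¹ These works do not describe the critical behavior uniformly in the depth.

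In this paper we show that the SK picture can fail at infinite depth, and we give the sharp limit on how badly it can fail. We use zero biases and the weight scaling of [1] between each pair of layers. Write $\Delta$ for the singular part of the free energy. For networks whose adjacent widths differ by at most a factor $r>1$, and whose depth is large compared with $\tau^{-1/2}$, we prove for $0<\tau\le1$ that

$$c\,\exp\Big(-\frac{\pi\ln r}{\sqrt{2\tau}}\Big)\le\Delta\le\frac{\tau^3}{3}.$$

The upper bound is the SK behavior, and a bound of this order also follows from the comparison in [4]. The lower bound holds for every such architecture and cannot be improved, because it is attained when each layer is $r$ times narrower than the previous one. We call this network a *pyramid*.

Just below $T_c$, the pyramid contains a front at depth about $\pi/\sqrt{2\tau}$. Ahead of the front the overlaps are exponentially small. Behind it they are of order one, and so is the breaking of replica symmetry. Thus $\Delta$ vanishes faster than any power of $\tau$, while the order parameter at the narrow end is discontinuous.

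Essential singularities of this form are known for ferromagnets with inhomogeneous couplings [9] and on growing networks [10]. The mechanism, a linear oscillation cut off by a nonlinearity, also governs traveling fronts with a cutoff [11]. We borrow that picture. The new difficulty is that each layer carries a whole Parisi function, and we show that these functions cannot be replaced by numbers even at leading order.

The paper is organized as follows. Sec. 2 introduces the model and derives the Landau estimate from the formula of [6]. Sec. 3 proves the bounds for general architectures. Sec. 4 analyzes the pyramid, Sec. 5 considers a pyramid with a clamped input, and Sec. 6 concludes.

¹ A cavity derivation of the DBM functional is given in [8].

## 2 The Deep Sherrington-Kirkpatrick Model

The network has $L$ layers, and layer $I$ contains $N_I$ spins $\sigma^{(I)}_i\in\{-1,1\}$. The Hamiltonian is

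$$H=-\sum_{I=1}^{L-1}\sum_{i,j}W^{(I)}_{ij}\sigma^{(I)}_i\sigma^{(I+1)}_j .$$

The weights are independent centered Gaussians with variance $w^2/\sqrt{N_IN_{I+1}}$. We always take $N=\sum N_I\to\infty$ first, with $N_I/N\to\alpha_I>0$. Square brackets denote the disorder average and angled brackets the thermal average. Our two observables are

$$\Delta=\lim_{N\to\infty}\frac{\ln[Z]-[\ln Z]}{N},\qquad Q_I=\lim_{N\to\infty}\frac1{N_IN_{I+1}}\sum_{i,j}\Big[\big\langle\sigma_i^{(I)}\sigma_j^{(I+1)}\big\rangle^2\Big].$$

The first is $\beta$ times the excess of the free energy density over its paramagnetic expression. The second is the Edwards-Anderson parameter of the bonds between layers $I$ and $I+1$. Both limits are shown below to exist.

Set $\kappa=\beta^2w^2$, and for vectors indexed by layers define

$$p\cdot q=\sum_I\alpha_Ip_Iq_I,\qquad (Sq)_I=\kappa\Big(\sqrt{\tfrac{\alpha_{I-1}}{\alpha_I}}\,q_{I-1}+\sqrt{\tfrac{\alpha_{I+1}}{\alpha_I}}\,q_{I+1}\Big),$$

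with missing layers omitted.

Everything in this section applies to a general multi-species SK model. There $S$ is any nonnegative matrix with $\alpha_IS_{II'}$ symmetric, and the couplings in $\beta H$ between species $I$ and $I'$ have variance $S_{II'}/N_{I'}$. We also allow independent centered Gaussian biases in $\beta H$, with variance $b_I$ on species $I$. Except in Sec. 5 we will take $b=0$.

### 2.1 Review: Variational Formula

A *path* is a bounded, nondecreasing, right-continuous function $s:[0,1)\to[0,\infty)$. We write $s(1)$ for its supremum, $\int s=\bar s$ for its integral over $x\in[0,1)$, and $\operatorname{Var}s=\int(s-\bar s)^2$.

Let $m(t)$ be the measure of $\{x:s(x)\le t\}$. Let $\Phi$ solve the Parisi equation, and let $Y$ be the associated diffusion:

$$\Phi_t+\tfrac12\big(\Phi_{yy}+m\Phi_y^2\big)=0,\quad \Phi(s(1),y)=\ln\cosh y,\qquad dY=m\,\Phi_y(t,Y)\,dt+dB,\quad Y_0=0 .$$

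For $t>s(1)$ we extend $\Phi$ by $\ln\cosh y-(t-s(1))/2$. Define

$$\psi(s)=\tfrac12s(1)-\Phi(0,0),\qquad \Gamma(t)=\mathbb E\,\Phi_y(t,Y_t)^2,\qquad \mathcal Q[s](x)=\Gamma(s(x)).$$

For a constant path $\lambda$ one has $\mathcal Q[\lambda]=\varphi(\lambda)$ and $\Gamma'(\lambda)=g(\lambda)$. Here, with $z$ a standard Gaussian,

$$\varphi(\lambda)=\mathbb E\tanh^2(\sqrt\lambda z),\qquad g(\lambda)=\mathbb E\operatorname{sech}^4(\sqrt\lambda z).$$

The Gaussian Poincaré inequality is strict for $\tanh$, so

$$\lambda g(\lambda)>\varphi(\lambda)\qquad(\lambda>0).\tag{1}$$

Finally, for a path $p$ and a tuple of paths $(p_I)$, let

$$J(p)=\sup_s\Big\{2\int ps-4\psi(s)\Big\},\qquad \mathcal G(p)=\int p\cdot(Sp+2b)-\sum_I\alpha_IJ(p_I).$$

We use three known facts.

**(F1)** The limit $\Delta$ exists, and $4\Delta=\sup\mathcal G(p)$ over tuples of paths with values in $[0,1]$. This is [6, Theorem 1.1] at $t=1/2$. The paths $q,q',p$ of that theorem are our $b/2$, $s/2$, $\alpha p$. Paths exceeding $1$ have $J=\infty$, since $\psi(s)\le\frac12\int s$.

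**(F2)** The function $\psi$ is convex, and its derivative at $s$ in a direction $s'-s$ is $\frac12\int\mathcal Q[s]\,(s'-s)$ [6, Propositions 2.2 and 2.5]. The derivative formula is stated there for step paths and extends by (F3).

**(F3)** The $y$-derivatives of $\Phi$ are uniformly bounded and are Lipschitz functions of $m$ in the $L^1$ norm [7, Lemma 3.1]; see also [12]. Consequently, $L^1$ convergence of uniformly bounded paths implies locally uniform convergence of $\Gamma$ and $\Gamma'$.

By (F2), if $q=\mathcal Q[s]$ then

$$J(q)=2\int qs-4\psi(s).\tag{2}$$

We define $4\Delta_{\rm RS}$ as the maximum of $\mathcal G$ over constant paths. By (2) and Lemma 2 below, $\Delta_{\rm RS}$ is the largest value of $\Delta$ predicted by a replica symmetric saddle point. Clearly $\Delta_{\rm RS}\le\Delta$.

### 2.2 Replica Symmetry Breaking Equations

We begin with estimates for a single spin. Put $M_t=\Phi_y(t,Y_t)$, $\chi_t=\Phi_{yy}(t,Y_t)$, $t_*=s(1)$ and $q=\mathcal Q[s]$. Itô's formula gives the standard identities $dM=\chi\,dB$ and

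$$\chi_t=\mathbb E\Big[1-M_{t_*}^2+\int_t^{t_*}m\chi^2\,du\,\Big|\,\mathcal F_t\Big].$$

Since $0\le m\le1$, it follows that $0\le\chi_t\le1-M_t^2$ and $\mathbb E\chi_t\ge1-q(1)$. As $\Gamma'=\mathbb E\chi^2$, we obtain

$$(1-q(1))^2\le\Gamma'\le1-\Gamma\qquad\text{on }[0,s(1)].\tag{3}$$

Moreover $m\ge x$ on $[s(x),t_*]$. For $t\le s(x)$ this gives $\mathbb E\chi_t\ge1-q(1)+x\,(q(1)-q(x))\ge x(1-q(x))$. Integrating from $\Gamma(0)=0$ yields

$$\max\big\{(1-q(1))^2,\ x^2(1-q(x))^2\big\}\,s(x)\le q(x)\le1-e^{-s(x)}\le s(x).\tag{4}$$

**Lemma 1.** *Let $p$ be a path with values in $[0,1]$.*

*(a) $J(p)\ge\int(p^2+p^3/3)$.*

*(b) If $p(1)\le1/8$, then $J(p)\le(1+8p(1))\int p^2$.*

*(c) If $\bar p<1$, then $J(p)\ge J(\bar p)+\operatorname{Var}p$.*

*Proof.* (a) Integrating (F2) along the segment from $0$ to $s$ and using (4) gives $4\psi(s)\le2\int(s-1+e^{-s})$. Take $s=-\ln(1-\eta p)$ and let $\eta\uparrow1$. Then

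$$J(p)\ge2\int\big(p+(1-p)\ln(1-p)\big)\ge\int(p^2+p^3/3).$$

(b) Let $\varepsilon=p(1)$ and $s'=\min(s,2\varepsilon)$. Wherever $s>s'$, (4) gives $\mathcal Q[s']\ge2\varepsilon(1-2\varepsilon)^2\ge p$. By convexity, replacing $s$ with $s'$ does not decrease $2\int ps-4\psi(s)$. Also $4\psi(s')\ge(1-2\varepsilon)^2\int s'^2$ by (4). Hence $J(p)\le(1-2\varepsilon)^{-2}\int p^2\le(1+8\varepsilon)\int p^2$.

(c) Let $\lambda=\varphi^{-1}(\bar p)\ge\bar p$ and $\delta=p-\bar p$. Then $\lambda+t\delta$ is a path for $0\le t\le1$. Since $\Gamma$ is increasing and 1-Lipschitz and $\int\delta=0$, we have $\int\mathcal Q[\lambda+t\delta]\,\delta\le t\operatorname{Var}p$. Therefore $4\psi(\lambda+\delta)\le4\psi(\lambda)+\operatorname{Var}p$. Now use $s=\lambda+\delta$ in the definition of $J(p)$, and apply (2) to $\bar p$. ∎

We call a tuple $q$ *stationary* if $q_I=\mathcal Q[(Sq+b)_I]$ for all $I$.

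**Lemma 2.** *The functional $\mathcal G$ has a stationary maximizer. So does its restriction to constant paths.*

*Proof.* Paths with values in $[0,1]$ form a compact subset of $L^2$, and $J$ is convex and lower semicontinuous. The maximizers therefore form a nonempty compact set. Choose $p$ in this set to maximize $\sum\alpha_I\int xp_I$. Put $s=Sp+b$ and $q_I=\mathcal Q[s_I]$.

Comparing $p$ with $p+t(q-p)$ as $t\downarrow0$ gives

$$2\int s\cdot(q-p)\le\sum_I\alpha_I\big(J(q_I)-J(p_I)\big).$$

By (2), this forces each $s_I$ to attain the supremum defining $J(p_I)$. Rescaling $s_I$, and adding a path $s'$ to it, then shows that

$$\int(q_I-p_I)s_I=0,\qquad\int(q_I-p_I)s'\ge0\quad\text{for every path }s'.$$

It follows that $J(q_I)=J(p_I)$ and $\mathcal G(q)-\mathcal G(p)=\int(q-p)\cdot(S(q+p)+2b)\ge0$. So $q$ is also a maximizer.

All the tails $\int_y^1(q_I-p_I)$ are nonnegative. Their integral over $y$ is $\int x(q_I-p_I)$, so they vanish by the choice of $p$. Thus $q=p$. The argument is unchanged for constant paths. ∎

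We refer to a stationary maximizer as an *order parameter*. For the deep model it determines the bond overlaps:

$$Q_I=\int q_Iq_{I+1}.\tag{5}$$

To see this, give each pair of layers its own $\kappa_I$. The function $N^{-1}[\ln Z]$ is convex in $\sqrt{\kappa_I}$. By Gaussian integration by parts, its $\kappa_I$-derivative is $\frac{\sqrt{N_IN_{I+1}}}{2N}$ times one minus the finite-$N$ bond overlap.

By (F1), the limit of $N^{-1}[\ln Z]$ is touched from above by the smooth function $\lim N^{-1}\ln[Z]-\mathcal G(q)/4$, with $q$ held fixed. A convex function touched from above in this way is differentiable at the point of contact. The derivatives therefore converge, which gives (5).

### 2.3 Landau Estimate for the Free Energy

Define the finite-dimensional quantity

$$V=\max_{q\in[0,1]^L}\Big\{q\cdot Sq-\sum_I\alpha_I(q_I^2+q_I^3)\Big\}.$$

**Theorem 1.** *For every multi-species SK model with zero biases, at every temperature,*

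$$\frac{V}{256}\le\Delta_{\rm RS}\le\Delta\le\frac{9V}{4}.$$

*Proof.* By Lemma 1(a), $\mathcal G(p)$ is at most $9$ times the integral of the expression in braces evaluated at $q=p(x)/3$. Conversely, if $q$ attains $V$, then Lemma 1(b) gives $\mathcal G(q/8)\ge V/64$. ∎

The constants do not depend on the number of species or on their sizes. This is what allows the depth to go to infinity.

## 3 Near-Critical Behavior of Deep Networks

In the variables $u_I=\sqrt{\alpha_I}\,q_I$, the quadratic part of $V$ for the deep model is independent of the widths:

$$V=\max\Big\{\mathcal E(u)-\sum_I\frac{u_I^3}{\sqrt{\alpha_I}}\Big\},\qquad\mathcal E(u)=2\kappa\sum_Iu_Iu_{I+1}-\sum_Iu_I^2.$$

On $M$ consecutive layers, the largest eigenvalue of $\mathcal E$ is $2\kappa\cos\frac{\pi}{M+1}-1$, with eigenvector $\sin\frac{\pi j}{M+1}$. The critical temperature at infinite depth is thus $T_c=\sqrt2\,w$. For $T\ge T_c$ we have $\Delta=0$ and $Q_I=0$ at every depth. Below $T_c$ we write

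$$2\kappa=1+\tau,\qquad\cos\theta=\frac1{1+\tau},\qquad\ell=\frac\pi\theta=\frac{\pi}{\sqrt{2\tau}}+O(\sqrt\tau),\qquad n=\lfloor\ell\rfloor-1.$$

We assume $0<\tau\le1$, so that $\ell\ge3$. The constants $c,C>0$, and those implicit in $\asymp$, depend only on the parameters $r$ or $a$ below. They never depend on $L$, $I$ or $\tau$.

**Theorem 2.** *Let $0<\tau\le1$ and $r>1$.*

*(a) For all widths and depths, $\Delta\le\tau^3/3$.*

*(b) If $1/r\le\alpha_I/\alpha_{I+1}\le r$ for all $I$, and $L\ge\ell$, then $\Delta\ge\Delta_{\rm RS}\ge c\,r^{-\ell}$.*

*(c) If $\alpha_I\propto r^{-I}$ and $L\ge\ell$, then $\Delta\asymp r^{-\ell}$.*

*(d) Let $L\ge2\ell$. For equal widths, $\Delta\asymp\tau^3$. If $\alpha_I\propto I^{-a}$ with $a>1$, then $\Delta\asymp\tau^{(a+5)/2}$.*

*Proof.* (a) Since $\mathcal E(u)\le\tau\sum u_I^2$, we have $V\le\max_q(\tau q^2-q^3)=4\tau^3/27$.

(b) Consider a window of $M$ consecutive layers with $M+1\ge\ell+1/4$, labeled $j=1,\dots,M$. Put

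$$d_j=\min(j,M+1-j),\qquad K=\sum_jd_j^3\,\alpha_j^{-1/2}.$$

The top eigenvalue on the window is at least $\cos\frac\pi{M+1}-\cos\frac{\pi}{M+3/4}\ge c/M^3$. Hence the vector $u_j=A(M+1)\sin\frac{\pi j}{M+1}$ has $\mathcal E(u)\ge c_1A^2$, for an absolute constant $c_1\le1$.

Since $u_j\le\pi Ad_j$, the cubic term is at most $\pi^3A^3K$. Choose $A=c_1/(2\pi^3K)$, which also ensures $q_j\le\pi AK\le1$. The window then contributes at least

$$c_2K^{-2}\tag{6}$$

to $V$, with $c_2$ absolute. The contributions of disjoint windows may be added, because the cross terms are nonnegative.

Take $M=\lceil\ell\rceil$. For any $i$ in the window, $\alpha_j\ge\alpha_ir^{-|i-j|}$. Use $d_j\le j$ for $j<i$, and $d_j\le M+1-j$ for $j\ge i$. This gives

$$K\le2\alpha_i^{-1/2}\,r^{(M+1-d_i)/2}\sum_{k\ge1}k^3r^{-k/2}.$$

So $\alpha_i\le CK^{-2}r^{M+1-d_i}$. Summing over $i$ shows that $K^{-2}$ is at least $c\,r^{-\ell}$ times the total mass $\sum_i\alpha_i$ of the window.

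The network is covered by two families of disjoint windows: a tiling starting from the first layer, and the single window ending at the last layer. One of the families has mass at least $1/2$. Hence $V\ge c\,r^{-\ell}$, and Theorem 1 applies.

(c) The form $\mathcal E$ is nonpositive on the first $n$ layers. Lemma 1(a) therefore gives, for any widths,

$$4\Delta\le2\kappa\sum_{I\ge n}\sqrt{\alpha_I\alpha_{I+1}}.\tag{7}$$

For geometric widths this is at most $Cr^{-\ell}$. The lower bound is (b).

(d) On the first $M\ge2\ell$ layers, the top eigenvalue is at least $c\tau$. The trial vector $u_j=c'\tau\sqrt{\alpha_M}\sin\frac{\pi j}{M+1}$, with $c'$ small, gives $V\ge c\,\tau^3M\alpha_M$. Take $M=L$ for equal widths and $M=\lceil2\ell\rceil$ for polynomial widths. This proves both lower bounds.

For the polynomial upper bound, set $u_0=u_{L+1}=0$ and write

$$\mathcal E(u)=\tau\sum u_I^2-\kappa\sum(u_{I+1}-u_I)^2.$$

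By Cauchy-Schwarz, $\sum_{I\le M}u_I^2\le M^2\sum(u_{I+1}-u_I)^2$. With $M=\lfloor(2\tau)^{-1/2}\rfloor$ we get $\mathcal E(u)\le\tau\sum_{I>M}u_I^2$. Thus

$$V\le\tfrac4{27}\tau^3\sum_{I>M}\alpha_I\le C\tau^{(a+5)/2}.\qquad∎$$

Eq. (7) also shows that the ratio hypothesis in (b) cannot be dropped, since a faster taper makes $\Delta$ smaller still.

## 4 Application: Pyramid Networks

We now fix $r>1$, set $\rho=\sqrt r$, and take $\alpha_I=\alpha_0r^{-I}$, where $r-1\le\alpha_0\le r$. Then

$$(Sq)_I=\kappa\,(\rho\,q_{I-1}+\rho^{-1}q_{I+1}),\qquad q_0=q_{L+1}=0 .$$

Define the profile

$$e_I=\min(I,\ell-I)\,\rho^{I-\ell}\quad(I\le n),\qquad e_I=1\quad(I>n).$$

It satisfies $e_{I+1}\asymp e_I$ and

$$\sum_I\alpha_Ie_I^3\le Cr^{-\ell}.\tag{8}$$

**Theorem 3.** *For the pyramid with $0<\tau\le1$ and $L\ge\ell$:*

*(a) $Q_I\asymp e_I^2$ for $1\le I<L$.*

*(b) $\Delta-\Delta_{\rm RS}\asymp\Delta$.*

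*(c) Every order parameter satisfies $\operatorname{Var}q_I\asymp e_I^2$ for $1\le I\le L$.*

In particular, $\liminf_{L\to\infty}Q_{L-1}\ge c$ for every $\tau\in(0,1]$, whereas $Q_{L-1}=0$ at $T_c$. If the narrow end is regarded as the visible layer, it is the visible bonds that order discontinuously.

Equal widths behave very differently. There (4) gives $\max_Iq_I(1)\le2\tau$, so $Q_I\le4\tau^2$. Part (b) also contrasts with the SK model, where the Parisi solution corrects the replica symmetric free energy only at fifth order in $\tau$ [13].

### 4.1 The Glass Front

Let $q$ be stationary. Call $y\in[0,1]^L$ *admissible* if

$$(1-q_I(1))^2\,(Sy)_I\le y_I\le(Sy)_I\qquad\text{for all }I.$$

By (3), the values $q(x)$ are admissible, including $q(1)$. So are the increments $q(x')-q(x)$ with $x<x'$. One argument will therefore control both the overlaps and their spread.

**Lemma 3.** *Every admissible $y$ satisfies:*

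*(i) $y_I\asymp y_{I+1}$ for $1\le I<L$;*

*(ii) $y_I\asymp e_Iy_n$ for $I\le n$, and $y_I\le Ce_I$ for all $I$;*

*(iii) $y\cdot(S-1)y\le r^{-\ell}\,(C^ky_n+Cr^{-k})$ for every integer $k\ge1$.*

*Proof.* The rows of $S$ have bounded sums, so (4) gives $1-q_I(1)\ge c$. Hence $y_I\ge c\,(Sy)_I$, which proves (i).

Let $h_I=\sin(\theta I)/\sin(\theta n)$. Then $\kappa(h_{I-1}+h_{I+1})=h_I$, and $h_I\asymp\min(I,\ell-I)$ for $1\le I\le n$. Put $v_I=\rho^{n-I}y_I/h_I$, so that $v_n=y_n$. Summation by parts gives, for $I<n$,

$$h_Ih_{I+1}(v_{I+1}-v_I)=\frac1\kappa\sum_{j\le I}h_j\,\rho^{n-j}\big((Sy)_j-y_j\big).\tag{9}$$

The right side is nonnegative, so $v$ is nondecreasing. This proves the upper bounds in (ii).

Applying those bounds to $q(1)$ gives $q_j(1)\le Ce_j$. For any admissible $y$ we then have

$$(Sy)_j-y_j\le2q_j(1)\,(Sy)_j\le Ce_jy_j .\tag{10}$$

Insert (10) into (9), and use $h_I\ge c$ and $v_j\le v_I$. The result is

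$$v_{I+1}\le v_I\Big(1+C\sum_{j\le I}(\ell-j)^3\rho^{j-\ell}\Big).$$

The product of these factors over $I<n$ is bounded, because $\sum k^4\rho^{-k}$ converges. Thus $v_I\ge c\,v_n$, which completes (ii).

Finally, (10) gives $y\cdot(S-1)y\le C\sum\alpha_Ie_Iy_I^2$. We bound the terms with $I\le n$ using (ii) and (8), the next $k$ terms using (i), and the rest using $y_I\le1$. This proves (iii). ∎

Suppose now that $q$ is stationary and $\mathcal G(q)\ge c\,r^{-\ell}$. By Theorem 2(b), this holds for both maximizers in Lemma 2. Lemma 1(a) gives $\mathcal G(q)\le\int q\cdot(S-1)q$. Applying (iii) with a large fixed $k$ yields

$$\bar q_n\ge c.\tag{11}$$

Since $q_n(x)\ge\bar q_n-(1-x)$, we can fix $x_0<1$, depending only on $r$, such that

$$q_n(x_0)\ge c,\qquad\gamma:=x_0^2\,(\rho+\rho^{-1})/2>1.$$

The second condition is where the taper enters. It says that a deep layer amplifies small overlaps, even though the network as a whole is barely supercritical.

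To use it, let $\omega_I=1-r^{I-L-1}$. This vanishes at $I=L+1$ and satisfies $(S\omega)_I=\kappa(\rho+\rho^{-1})\,\omega_I$ for $n<I\le L$. Consider the minimum of $q_I(x_0)/\omega_I$ over $n\le I\le L$, which is positive by (i).

If the minimum is attained at $I=n$, it is at least $c$. If it is attained at some $I>n$, then $(Sq)_I(x_0)\ge\kappa(\rho+\rho^{-1})\,q_I(x_0)$. In that case (4) gives $1\ge\gamma(1-q_I(x_0))^2$, so the minimum is at least $1-\gamma^{-1/2}$. Since $\omega_I\ge1-1/r$, we conclude that

$$q_I(x_0)\ge c\qquad(n\le I\le L).\tag{12}$$

Together with (ii), this gives $c\,e_I\le q_I(x)\le Ce_I$ for all $I$ and all $x\ge x_0$. Theorem 3(a) now follows from (5).

### 4.2 Replica Symmetric Analysis

Let $q$ be a stationary maximizer among constant paths, and put $\lambda=Sq$. Then $q_I=\varphi(\lambda_I)$ and $\lambda_I\le Ce_I$, and $\lambda_n\ge c$ by (11). We will improve on $q$ by one step of replica symmetry breaking.

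Let $f=-1$ on $[0,\frac12)$ and $f=1$ on $[\frac12,1)$. For $0\le\varepsilon\le\frac12$ define

$$s_I^\varepsilon=\lambda_I(1+\varepsilon f),\qquad p_I^\varepsilon=\mathcal Q[s_I^\varepsilon].$$

We first expand the two values $p_\pm$ of $p_I^\varepsilon$, dropping the layer index. Let $X=\sqrt{t_0}\,z+\sqrt{t_1}\,z'$, with $t_0=\lambda(1-\varepsilon)$ and $t_1=2\varepsilon\lambda$. Let $\mathbb E'$ be the average over $z'$ with weight proportional to $\cosh^{1/2}X$. Then

$$p_-=\mathbb E_z(\mathbb E'\tanh X)^2,\qquad p_+=\mathbb E_z\mathbb E'\tanh^2X .$$

These expressions are built from the heat semigroup acting on smooth functions, so they are smooth on $t_0,t_1\ge0$. By (4), they have the form $p_\pm=\lambda(1\pm\varepsilon)+\lambda^2R_\pm(\varepsilon,\lambda)$ with $R_\pm$ smooth.

Write $\nu=\mathbb E(\tanh^2\operatorname{sech}^2)(\sqrt{t_0}\,z)$. To first order in $t_1$,

$$p_-=\varphi(t_0)-t_1\nu,\qquad p_+=p_-+t_1g(t_0).$$

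Since $\varphi'=g-2\nu$, it follows that $\partial_\varepsilon p_\pm=\pm\lambda g(\lambda)$ at $\varepsilon=0$. Setting $\mu_I=\lambda_Ig(\lambda_I)$, we obtain

$$p_I^\varepsilon=q_I+\varepsilon\mu_If+O(\varepsilon^2e_I^2),\qquad\partial_\varepsilon p_I^\varepsilon=\mu_If+O(\varepsilon e_I^2).$$

By (2) and (F2), $\frac d{d\varepsilon}J(p_I^\varepsilon)=2\int s_I^\varepsilon\,\partial_\varepsilon p_I^\varepsilon$. Using (8), we find

$$\frac{d}{d\varepsilon}\mathcal G(p^\varepsilon)=2\int(Sp^\varepsilon-s^\varepsilon)\cdot\partial_\varepsilon p^\varepsilon=2\varepsilon\,\mu\cdot S(\mu-q)+O(\varepsilon^2r^{-\ell}).$$

By (1), $\mu\ge q$ in every layer, and $\mu_n-q_n\ge c$. Therefore

$$\mu\cdot S(\mu-q)\ge q\cdot S(\mu-q)=\lambda\cdot(\mu-q)\ge c\,\alpha_n\ge c\,r^{-\ell}.$$

Integrating up to a small fixed $\varepsilon$ gives $\Delta-\Delta_{\rm RS}\ge c\,r^{-\ell}$. With Theorem 2(c), this proves Theorem 3(b).

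### 4.3 Replica Symmetry Breaking Analysis

Now let $q$ be an order parameter. Lemma 1(c) and the bound just proved give

$$c\,r^{-\ell}\le\mathcal G(q)-\mathcal G(\bar q)\le\iint_{x<x'}\big(q(x')-q(x)\big)\cdot(S-1)\big(q(x')-q(x)\big)\,dx\,dx'.$$

Applying Lemma 3(iii) to the increments shows that $\iint_{x<x'}(q_n(x')-q_n(x))\ge c$. For every sufficiently small $\eta$, the vector $D=q(1-\eta)-q(\eta)$ therefore has $D_n\ge c$.

It remains to carry this spread into the deep layers. We need the following claim. Fix $0<c_0<C_0$. If $\eta$ is small enough, then every path with $s(1)\le C_0$, $s(1-\eta)\ge c_0$ and $s(1-\eta)-s(\eta)\le\eta$ satisfies

$$\Gamma'(t)>\frac{\Gamma(s(1-\eta))}{s(1-\eta)}\qquad\text{for }s(\eta)\le t\le s(1-\eta).\tag{13}$$

Otherwise, a sequence of counterexamples with $\eta\to0$ has a subsequence converging in $L^1$ to a constant $\lambda\in[c_0,C_0]$. Then (F3) gives $g(\lambda)\le\varphi(\lambda)/\lambda$, which contradicts (1).

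By (12), the paths $(Sq)_I$ with $I\ge n$ satisfy the first two conditions when $\eta\le1-x_0$, with $c_0,C_0$ depending only on $r$. Fix such a small $\eta$, and put $y=q(1-\eta)$. Let $I$ minimize the ratio $D_I/y_I$ over $n\le I\le L$. The minimum is positive by Lemma 3(i), and it is at least $c$ if $I=n$.

If $I>n$, minimality gives $(SD)_I\ge(D_I/y_I)\,(Sy)_I$. Were $(SD)_I\le\eta$, then (13) would imply

$$D_I>\frac{y_I}{(Sy)_I}\,(SD)_I\ge D_I,$$

which is impossible. So $(SD)_I>\eta$, and $D_I\ge c\eta$ by admissibility.

In either case the minimum is bounded below. By (12), $D_I\ge c$ for all $I\ge n$, and Lemma 3(ii) extends this to $D_I\ge c\,e_I$ for all $I$. Since $\eta^2D_I^2\le\operatorname{Var}q_I\le q_I(1)^2$, Theorem 3(c) follows.

### 4.4 Free Energy

The estimate $\Delta\asymp r^{-\ell}$ can be sharpened to an asymptotic formula.

**Theorem 4.** *For the pyramid, $\Delta_\infty=\lim_{L\to\infty}\Delta$ exists. There is a continuous, positive function $\Theta_r$ of period $1$ such that, as $\tau\downarrow0$,*

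$$\Delta_\infty=\big(\Theta_r(\ell)+o(1)\big)\exp\Big(-\frac{\pi\ln r}{\sqrt{2\tau}}\Big).$$

*For sufficiently large $r$, the function $\Theta_r$ is not constant.*

*Proof.* Let $G_L(\ell)=4\Delta/\alpha_0$, which is the maximum of $\mathcal G$ with weights $r^{-I}$. Extending paths by zero, and truncating them, shows that

$$0\le G_{L'}-G_L\le2\kappa\sum_{I\ge L}r^{-I-1/2}\qquad(L'>L).$$

So $G_L$ converges uniformly to a continuous function $G_\infty$, and $\Delta_\infty=(r-1)G_\infty/4$.

Let $\ell'=\ell+j$ with $j$ an integer, and suppose $\ell_0=\min(\ell,\ell')$ is large. Primes will denote quantities at $\ell'$. We transplant an order parameter $q$ for $(\ell,L)$ to $(\ell',L+j)$, with $L$ large. Put $y_I=\rho^{\ell-I}q_I$ and $U(p)=J(p)-\int p^2\ge0$. Then

$$r^\ell G_L(\ell)=\sum_I\Big(2\kappa\int y_Iy_{I+1}-\int y_I^2-r^{\ell-I}U(q_I)\Big).\tag{14}$$

Let $k=\lfloor\ell_0^{1/4}\rfloor$, and choose the layer $i$ with $\zeta=\ell-i\in[k,k+1)$. The quadratic terms of (14) with $I<i$ are concave in $y_1,\dots,y_{i-1}$. They are maximized by $y_I=y_i\sin(\theta I)/\sin(\theta i)$, with value

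$$\kappa\,\frac{\sin\theta(\zeta+1)}{\sin\theta\zeta}\int y_i^2=\Big(\frac{\zeta+1}{2\zeta}+O\big(k^2/\ell_0^2\big)\Big)\int y_i^2.\tag{15}$$

By Lemma 3(ii), $\int y_i^2\le Ck^2$ and $\sum_{I\ge i}\int y_I^2\le Ck^3$.

Set $i'=i+j$, and define a trial tuple at $\ell'$ by

$$p_{I+j}=q_I\quad(I\ge i),\qquad p_I=\rho^{I-i'}\,\frac{\sin\theta'I}{\sin\theta'i'}\;q_i\quad(I<i').$$

We compare its value with (14) in three parts.

- Its quadratic terms with $I<i'$ equal the primed version of (15), with the same $\zeta$. They fall short of the original ones by at most $Ck^4/\ell_0^2$.
- For $I<i'$ we have $p_I(1)\le C(\ell'-I)\rho^{I-\ell'}\le1/8$. By Lemma 1(b), the corresponding $U$ terms total at most $Ck^3\rho^{-k}$.
- The remaining terms change only through $|\kappa-\kappa'|\le C/\ell_0^2$, which costs at most $Ck^3/\ell_0^2$.

Letting $L\to\infty$, and exchanging $\ell$ and $\ell'$, gives

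$$\big|r^{\ell'}G_\infty(\ell')-r^\ell G_\infty(\ell)\big|\le C\big(k^3\rho^{-k}+k^4/\ell_0^2\big)\longrightarrow0 .$$

Thus $r^{t+j}\Delta_\infty(t+j)$ converges as $j\to\infty$, uniformly in $t\in[0,1]$. The limit $\Theta_r$ is continuous and periodic, and it is positive by Theorem 2(b). The expansion $\ell=\pi/\sqrt{2\tau}+O(\sqrt\tau)$ gives the stated formula.

Finally, let $r\ge2$. When $\ell$ is an integer, (7) gives $r^\ell G_\infty\le4r^{1/2}$. When $\ell=M+3/4$, apply (6) to the first $M$ layers. There $K\le C\alpha_0^{-1/2}r^{M/2}$ with $C$ absolute, so $r^\ell G_\infty\ge c\,r^{3/4}$ with $c$ absolute. Hence $\Theta_r(3/4)>\Theta_r(0)$ for large $r$. ∎

## 5 Application: Clamped Inputs

In practice a DBM is often run with its visible layer held fixed. Add a layer $0$ to the pyramid, with $N_0/N_1\to r$ and weights scaled as before. Clamp it to any pattern that is independent of the weights. The effect is a Gaussian bias of variance $b_1=\kappa\rho$ on layer $1$, which amounts to the boundary condition $q_0=1$.

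**Theorem 5.** *Let $T\ge T_c$ and $\hat\beta^2=\kappa(\rho+\rho^{-1})$. Let $q_*$ be the largest solution of $q=\varphi(\hat\beta^2q)$. In the clamped pyramid, $Q_I\to q_*^2$ as $\min(I,L-I)\to\infty$. This limit is positive exactly when $T<w\,(\rho+\rho^{-1})^{1/2}$.*

*Proof.* Let $q$ be an order parameter and $D=q(1)-q(0)$. By (3), $0\le D\le SD$. Since the form $\mathcal E$ is negative definite for $T\ge T_c$, we have $D=0$. The paths are therefore constant, and

$$q_I=\varphi\big(\kappa(\rho\,q_{I-1}+\rho^{-1}q_{I+1})\big).$$

The function $\varphi$ is increasing, and $\varphi(\lambda)/\lambda$ decreases strictly from $1$. In particular $q_*>0$ exactly when $\hat\beta>1$.

Any subsequential limit of the shifted profiles solves the same recursion on $\mathbb Z$. Its supremum $q_+$ satisfies $q_+\le\varphi(\hat\beta^2q_+)$, so $q_+\le q_*$. This settles the case $\hat\beta\le1$.

If $\hat\beta>1$, repeat the barrier argument leading to (12) on the layers $0\le I\le L$, using $q_I\ge(1-q_I)^2(Sq+b)_I$. It bounds every $q_I$ below by $(1-1/r)(1-1/\hat\beta)$. The infimum $q_-$ of the limit is then positive and satisfies $q_-\ge\varphi(\hat\beta^2q_-)$. Hence $q_-\ge q_*$, and (5) completes the proof. ∎

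There is thus a range of temperatures in which the free network is paramagnetic, yet an input changes the overlaps at arbitrary depth. The threshold resembles the one for signal propagation in random feed-forward networks [15]. The value $q_*$ is the replica symmetric overlap of the SK model at inverse temperature $\hat\beta$. That solution is incorrect for the SK model when $\hat\beta>1$ [14], but here it is exact.

## 6 Conclusion

We have studied the infinite-depth limit proposed in [1], for zero biases and the bipartite weight scaling. The width profile does not affect the critical temperature, but it selects the order of the transition. When adjacent widths differ by at most a factor $r$, the singular part of the free energy lies between an essential singularity and the cubic SK law, and both extremes occur. At the first extreme the deep layers enter the glass phase discontinuously, and replica symmetry breaking contributes at leading order.

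Several questions remain open. Theorem 3(c) concerns the variational order parameter. We have related that object to the Gibbs measure only through (5), and have not identified it with the full overlap distribution. We have also not determined whether $q_I$ converges as $I\to\infty$ in the glass phase, or whether $\Theta_r$ is non-constant for every $r>1$.

Lastly, all of our limits take the widths to infinity first. A pyramid with $N$ spins has only about $\ln N/\ln r$ layers, which suggests that its transition is shifted by an amount of order $(\ln N)^{-2}$. It would be interesting to prove this, and to look for the front in trained networks.
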